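# A Short Proof of the Necessary Conditions for Nonconvex Weak Sharp Minima on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the necessary conditions of Karkhaneei and Mahdavi-Amiri for weak sharp minima of nonconvex problems on Riemannian manifolds. The dual and the primal conditions are read off from one inequality, obtained by following a single almost shortest curve to the solution set. The proof uses no curvature, no two-sided comparison of distances, and no theorem on distance functions in linear spaces. The dual condition is proved in every dimension. The primal condition is proved in its original form in finite dimensions. We show that this form is false on every infinite dimensional manifold, and that it holds there with the weak contingent cone. As an application, we recover the formulas for the generalized derivatives of a distance function.

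**Keywords** weak sharp minima · Riemannian manifolds · distance functions · Fréchet subdifferential · contingent cone

**Mathematics Subject Classification** 49J52 · 90C26

## 1 Introduction

Optimization on Riemannian manifolds has a well developed theory for convex [1] and smooth [2] problems, and a subdifferential calculus for nonsmooth ones [3, 4]. Distance functions enter this theory through penalties and growth conditions. In linear spaces, their generalized derivatives are described by normal and contingent cones [5–7].

Weak sharpness is the requirement that the objective grow at least linearly with the distance to the solution set. It goes back to Polyak [8] for a unique minimizer and to Ferris [9] in general. Necessary conditions in linear spaces can be found in [10–12]. Li et al. [13] treated convex problems on Riemannian manifolds.

Karkhaneei and Mahdavi-Amiri [14] removed convexity. Their main result [14, Theorem 5.1] concerns a manifold $\mathcal M$ modeled on a Hilbert space. It asserts that if $p\in\Omega=\operatorname{argmin} f$ is a local weak sharp minimizer with modulus $\alpha$, then

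$$\alpha\mathbb B_{T_p^*\mathcal M}\cap \hat N_\Omega(p)\subset\hat\partial f(p),\tag{1}$$

$$f^-(p;v)\ge\alpha\operatorname{dist}(v;\hat T_\Omega(p))\qquad\text{for all }v\in T_p\mathcal M.\tag{2}$$

Their proof first compares Riemannian and coordinate distances in both directions, through the curvature expansion of the metric. It then transports two theorems on distance functions from linear spaces to the manifold, and finally passes from the distance function to $f$. The first step can be shortened by quoting Azagra et al. [3, Theorem 2.3]: for every $C>1$, the maps $\exp_p$ and $\exp_p^{-1}$ are $C$-Lipschitz on small balls. That is the shortest route we know from the literature. It still needs the two linear theorems, a localization of $\Omega$, and a limit $C\to1$.

Our purpose is to argue directly from the definitions. We join a point near $p$ to $\Omega$ by an almost shortest curve. This curve is too short to leave the chart, and its endpoint satisfies an inequality that gives both conditions. The whole argument consists of the proofs of Lemma 4.1 and Theorem 5.1.

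The ingredients have familiar origins. An almost nearest point with a quadratic error is the classical device for computing the Fréchet subdifferential of a distance function in a normed space [6, 7]. Taking a limit of rescaled nearest points is the usual way to compute its directional derivative; see [5] and [15, Example 8.53]. Our contribution is to choose the curve rather than the point, so that one estimate does the work of the metric comparison and of both linear theorems.

The statement in [14] needs one correction. Inequality (2) is asserted there in every dimension, but it is false in infinite dimensions (Proposition 5.1). We prove (1) in full generality and (2) on all finite dimensional manifolds. Both the latter and its infinite dimensional replacement come from an inequality for the weak contingent cone, valid in every dimension.

Sections 2 and 3 fix the definitions in linear spaces and on manifolds. Section 4 contains the lemma, and Section 5 the necessary conditions. In Section 6 we apply them to distance functions, and Section 7 concludes.

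## 2 Preliminaries on Metric and Linear Spaces

Put $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$. In a metric space, $\mathbb B(p,r)$ is a closed ball and $\operatorname{dist}(u;\Omega)=\inf_{q\in\Omega}d(u,q)$. The indicator $\delta_S$ equals $0$ on $S$ and $\infty$ elsewhere.

**Definition 2.1 (weak sharp minima)** Let $f$ be an $\bar{\mathbb R}$-valued function on a metric space, let $S$ be a subset, and put $\Omega=\operatorname{argmin}_S f$. A point $p\in\Omega$ with $f(p)<\infty$ is a *local weak sharp minimizer* with modulus $\alpha>0$ if

$$f(u)\ge f(p)+\alpha\operatorname{dist}(u;\Omega)\tag{3}$$

for all $u\in S$ near $p$. If (3) holds for all $p\in\Omega$ and $u\in S$, then $\Omega$ is the *set of weak sharp minima*.

Let $E$ be a Hilbert space, and let $\mathbb B_{E^*}$ be the closed unit ball of its dual. We write $a(x)\le o(\|x\|)$ if, for each $\varepsilon>0$, we have $a(x)\le\varepsilon\|x\|$ for all $x$ near $0$. Let $F$ be an $\bar{\mathbb R}$-valued function defined near $0$ and finite at $0$, and let $A\subset E$ with $0\in\operatorname{cl}A$. The Fréchet subdifferential, the Fréchet normal cone and the contingent directional derivative are

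$$\hat\partial F(0)=\{x^*\in E^*:\ \langle x^*,x\rangle\le F(x)-F(0)+o(\|x\|)\},$$

$$\hat N_A(0)=\{x^*\in E^*:\ \langle x^*,y\rangle\le o(\|y\|)\text{ for }y\in A\},$$

$$F^-(0;v)=\liminf_{w\to v,\ t\downarrow0}\frac{F(tw)-F(0)}{t}.$$

## 3 Variational Notions on Riemannian Manifolds

Throughout, $\mathcal M$ is a Riemannian manifold modeled on a Hilbert space. The distance $d$ is the infimum of the lengths of piecewise $C^1$ curves, and it induces the topology of $\mathcal M$; see [3, 16]. Fix $p\in\mathcal M$ and put $E=T_p\mathcal M$, with the norm given by the metric at $p$. The map $\exp_p$ is a diffeomorphism of an open ball $V\subset E$ centered at $0$ onto a neighborhood of $p$, and $D\exp_p(0)=I$.

We use two immediate consequences of the definitions. First, the geodesic $s\mapsto\exp_p(sx)$ has constant speed $\|x\|$, so

$$d(p,\exp_px)\le\|x\|\qquad(x\in V).\tag{4}$$

Second, the metric pulled back to $V$ has the form $\langle G(x)\,\cdot,\cdot\rangle$, where $G$ is continuous in operator norm and $G(0)=I$. Hence

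$$\|D\exp_p(x)h\|=(1+o(1))\|h\|\qquad\text{as }x\to0,\text{ uniformly in }h\in E.\tag{5}$$

For $f:\mathcal M\to\bar{\mathbb R}$ finite at $p$, and $\Omega\subset\mathcal M$ with $p\in\operatorname{cl}\Omega$, we always write

$$F=f\circ\exp_p,\qquad A=\{y\in V:\exp_py\in\Omega\}.$$

As in [14], we set $\hat\partial f(p)=\hat\partial F(0)$, $\hat N_\Omega(p)=\hat N_A(0)$ and $f^-(p;v)=F^-(0;v)$.

### 3.1 Strong and Weak Contingent Cones

**Definition 3.1 (contingent cones)** The *contingent cone* $\hat T_\Omega(p)$ consists of the norm limits of sequences $w_i\in E$ such that $t_iw_i\in A$ for some $t_i\downarrow0$. The *weak contingent cone* $T^w_\Omega(p)$ consists of the weak limits of such sequences.

The first cone is the one used in [14]. The second is standard in linear spaces [7]. Always $\hat T_\Omega(p)\subset T^w_\Omega(p)$, and the two cones coincide when $\dim\mathcal M<\infty$.

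## 4 Local Behavior of a Distance Function

The next lemma is the only geometric step in the proof.

**Lemma 4.1 (short curve lemma)** *Let $p\in\Omega\subset\mathcal M$. For each $x\in E$ near $0$ there is a point $y=y(x)\in A$ such that*

$$\|x-y\|\le\operatorname{dist}(\exp_px;\Omega)+o(\|x\|)\qquad\text{and}\qquad\|y\|\le3\|x\|.$$

*Proof* Set $y(0)=0$. Let $0<t:=\|x\|\le1$ and $\rho:=\operatorname{dist}(\exp_px;\Omega)$. By (4), $\rho\le t$. Choose a curve $c:[0,1]\to\mathcal M$ from $\exp_px$ to a point of $\Omega$, of length $\ell\le\rho+t^2\le2t$.

This curve lies in $\mathbb B(p,3t)$. So, for small $t$, we can write $c=\exp_p\circ z$, where $z$ is a curve in $V$ that tends uniformly to $0$ as $t\to0$. Then $z(0)=x$ and $y:=z(1)\in A$, and (5) gives

$$\|x-y\|\le\int_0^1\|\dot z(s)\|\,ds=(1+o(1))\,\ell\le\rho+o(t).$$

In particular, $\|y\|\le t+\rho+o(t)\le3t$ for small $t$. ∎

## 5 Necessary Conditions for Nonconvex Weak Sharp Minima

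We begin with unconstrained problems. The proof uses only the growth inequality (3), so we do not require $\Omega$ to be the solution set.

**Theorem 5.1 (dual and primal necessary conditions)** *Let $p\in\Omega\subset\mathcal M$ and $\alpha>0$, and let $f:\mathcal M\to\bar{\mathbb R}$ be finite at $p$. Suppose that (3) holds for all $u$ near $p$, as it does when $p\in\Omega=\operatorname{argmin}f$ is a local weak sharp minimizer with modulus $\alpha$. Then:*

*(i) The inclusion (1) holds.*

*(ii) For every $v\in T_p\mathcal M$, we have $f^-(p;v)\ge\alpha\operatorname{dist}(v;T^w_\Omega(p))$. In particular, (2) holds if $\dim\mathcal M<\infty$.*

*Proof* By (3) and Lemma 4.1,

$$\alpha\|x-y(x)\|\le F(x)-F(0)+o(\|x\|).\tag{6}$$

(i) Let $x^*\in\hat N_\Omega(p)$ with $\|x^*\|\le\alpha$. Since $y(x)\in A$ and $\|y(x)\|\le3\|x\|$, we have $\langle x^*,y(x)\rangle\le o(\|x\|)$. Hence, by (6),

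$$\langle x^*,x\rangle\le\alpha\|x-y(x)\|+\langle x^*,y(x)\rangle\le F(x)-F(0)+o(\|x\|).$$

This says that $x^*\in\hat\partial f(p)$.

(ii) Take $t_i\downarrow0$ and $v_i\to v$ such that $(F(t_iv_i)-F(0))/t_i\to f^-(p;v)$. The vectors $w_i:=y(t_iv_i)/t_i$ are bounded. After passing to a subsequence, they converge weakly to some $w$, and $w\in T^w_\Omega(p)$ because $t_iw_i\in A$. Put $x=t_iv_i$ in (6) and divide by $t_i$. Since the norm is weakly lower semicontinuous,

$$f^-(p;v)\ge\alpha\liminf_i\|v_i-w_i\|\ge\alpha\|v-w\|\ge\alpha\operatorname{dist}(v;T^w_\Omega(p)).\qquad∎$$

If $\Omega$ is the set of weak sharp minima, the theorem applies at each of its points. This gives the global form of the conditions.

**Remark 5.1** Suppose that $\Omega$ contains the radial geodesic from $p$ to each of its points near $p$. Then $w_i\in\hat T_\Omega(p)$ for large $i$, so $\|v_i-w_i\|\ge\operatorname{dist}(v_i;\hat T_\Omega(p))$. For such sets, the same proof gives (2) in every dimension.

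For general sets, the restriction on the dimension cannot be removed. The derivation of (2) in [14] uses the equality case of [14, Theorem 4.2], which is established only in finite dimensions. That equality is known to fail in infinite dimensional normed spaces; see the discussion following Lemma 6.3 in [17]. To give an example on a manifold, we integrate (5) along a segment and obtain

$$d(\exp_px,\exp_px')\le(1+o(1))\|x-x'\|\qquad\text{as }x,x'\to0.\tag{7}$$

**Proposition 5.1 (failure of (2) in infinite dimensions)** *Let $\dim\mathcal M=\infty$, $p\in\mathcal M$ and $0<\varepsilon<1$. There are a function $f$, whose set $\Omega\ni p$ of minimizers is a set of weak sharp minima with modulus $1$, and a vector $v\in T_p\mathcal M$ such that*

$$f^-(p;v)\le\varepsilon<1=\operatorname{dist}(v;\hat T_\Omega(p)).$$

*Proof* Let $v,e_1,e_2,\dots$ be orthonormal in $E$, and put $a_n=v+\varepsilon e_n$. Choose $t_n\downarrow0$ with $t_na_n\in V$. Set

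$$\Omega=\{p\}\cup\{\exp_p(t_na_n):n\ge1\},\qquad f=\operatorname{dist}(\cdot\,;\Omega).$$

The set $\Omega$ is compact, so it equals $\operatorname{argmin}f$, and (3) holds with $\alpha=1$. By (7), $F(t_nv)\le(1+o(1))\varepsilon t_n$. Hence $f^-(p;v)\le\varepsilon$.

If $w\in\hat T_\Omega(p)$ were nonzero, then $w/\|w\|$ would be the norm limit of $a_{n_i}/\sqrt{1+\varepsilon^2}$ for some $n_i\to\infty$. This is impossible, since $\|a_n-a_m\|=\varepsilon\sqrt2$ for $n\ne m$. Thus $\hat T_\Omega(p)=\{0\}$, and its distance from $v$ is $1$. ∎

### 5.1 Problems with a Geometric Constraint

No further estimate is needed in the constrained case.

**Corollary 5.1 (necessary condition under a constraint)** *Let $p\in\Omega=\operatorname{argmin}_Sf$ be a local weak sharp minimizer for $\min_Sf$ with modulus $\alpha$. Then*

$$\alpha\mathbb B_{T_p^*\mathcal M}\cap\hat N_\Omega(p)\subset\hat\partial(f+\delta_S)(p).$$

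*Proof* The function $f+\delta_S$ satisfies (3) on a whole neighborhood of $p$. Apply Theorem 5.1(i). ∎

The two constrained conditions for weak sharp minima in [14, Section 5.1] are obtained by splitting the right-hand side. As in that paper, one uses either the decomposability hypothesis $\hat\partial(f+\delta_S)(p)\subset\hat\partial f(p)+\hat N_S(p)$, or the sum rule for the limiting subdifferential [7] when $f$ is Lipschitz near $p$ and $S$ is closed.

## 6 Application

In [14], the necessary conditions are deduced from two formulas for the distance function, Theorems 4.1 and 4.2 there. We now recover these formulas as consequences. Write $d_\Omega=\operatorname{dist}(\cdot\,;\Omega)$.

**Theorem 6.1 (generalized derivatives of a distance function)** *Let $\Omega\subset\mathcal M$.*

*(i) If $p\in\operatorname{cl}\Omega$, then $\hat\partial d_\Omega(p)=\hat N_\Omega(p)\cap\mathbb B_{T_p^*\mathcal M}$.*

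*(ii) If $p\in\Omega$ and $v\in T_p\mathcal M$, then*

$$\operatorname{dist}(v;T^w_\Omega(p))\le d_\Omega^-(p;v)\le\operatorname{dist}(v;\hat T_\Omega(p)),$$

*with equality throughout when $\dim\mathcal M<\infty$.*

*Proof* Adding $p$ to $\Omega$ changes neither side of (i), so assume $p\in\Omega$. Theorem 5.1, with $f=d_\Omega$ and $\alpha=1$, gives the inclusion $\supset$ in (i) and the first inequality in (ii).

Let $x^*\in\hat\partial d_\Omega(p)$, so that $\langle x^*,x\rangle\le d_\Omega(\exp_px)+o(\|x\|)$. The distance term is at most $\|x\|$ by (4), so $\|x^*\|\le1$. It vanishes for $x\in A$, so $x^*\in\hat N_\Omega(p)$. This proves (i).

Let $w\in\hat T_\Omega(p)$, with $w_i\to w$, $t_i\downarrow0$ and $t_iw_i\in A$. By (7), $d_\Omega(\exp_p(t_iv))\le(1+o(1))\,t_i\|v-w_i\|$. Hence $d^-_\Omega(p;v)\le\|v-w\|$, and taking the infimum over $w$ proves (ii). ∎

## 7 Concluding Remarks

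Both necessary conditions follow from inequality (6). Pairing with a normal vector gives the dual condition, and passing to a weak limit gives the primal one. The quantitative curvature estimate of [14, Lemma 4.1 and Remark 4.1] is neither used nor reproved here, since continuity of the metric at $p$ suffices for first-order conditions. The dimension matters only at the last step, where it determines which contingent cone contains the limit.
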